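# The Exact Cost of Passing a Test of Pre-Trend Severity in Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the conditional extrapolation assumption of Mikhaeil and Harshaw, a difference-in-differences analysis goes forward only if a $p$-norm of the estimated pre-treatment violations of parallel trends is below a threshold. Passing this test changes the distribution of the estimator. In this paper, we ask which measure of severity changes it the least. We find the exact worst case when the true severity is acceptable but may be arbitrarily close to the threshold. With $T_{\rm pre}$ pre-treatment periods, the worst-case law of the squared standardized error is chi-square with $T_{\rm pre}-1$ degrees of freedom for $p=1$ and $p=\infty$, and with $T_{\rm pre}/2$ degrees of freedom for $p=2$. No norm does better than $p=2$, and every other $p$ does strictly worse once $T_{\rm pre}\ge3$. The results follow from a sharp inequality for Gaussian vectors conditioned on off-center ellipsoids, and they extend to tests that require a safety margin. As consequences, we obtain the exact worst-case conditional coverage of the Mikhaeil–Harshaw interval and construct intervals that are conditionally valid without any separation condition.

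## 1 Introduction

Researchers who use a difference-in-differences (DID) design commonly report an effect only if the pre-treatment trends look acceptably parallel. Mikhaeil and Harshaw (2025) give this practice a formal basis. They measure the *severity* of the pre-treatment violations of parallel trends by a $p$-norm, and they assume that it bounds the post-treatment severity whenever it is at most a threshold $M$. The analyst compares the estimated severity with $M$ and, if this test passes, reports a confidence interval.

Their interval is valid conditional on passing, provided that the true severity is separated from $M$ by more than the sampling error. However, separation makes the test pass with probability tending to one, so that conditioning has no effect in the limit. Without separation, the effect of conditioning depends on the shape of the acceptance region, and the analyst chooses that shape when choosing $p$.

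In this paper, we ask which severity measure makes passing the test least harmful, and how harmful it is. Section 3 makes the following answer precise.

> **Main Result (Informal).** Suppose that the true severity is at most $M$ and that the test passes. Then the squared standardized sampling error of the DID estimator is stochastically no larger than $\chi^2_{T_{\rm pre}/2}$ if $p=2$, and no larger than $\chi^2_{T_{\rm pre}-1}$ if $p\in\{1,\infty\}$. Neither bound can be improved, and no norm has a better worst case than $p=2$.

The bounds hold for every covariance matrix and every threshold, however small the probability of passing may be. To our knowledge, the inequality behind the case $p=2$ is new.

Mikhaeil and Harshaw (2025) leave open whether the conditional validity known under an exact null can be carried over to their composite null. Our results settle this for their interval. With a fixed threshold, it is conditionally valid without separation when $1<p<\infty$. If $T_{\rm pre}\ge3$, validity fails for $p\in\{1,\infty\}$, and it fails for every norm when the threshold may be of the same order as the standard errors. We then give a critical value that restores validity.

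### 1.1 Illustration

Table 1 evaluates our formulas at the 95% level.

| $T_{\rm pre}$ | 2 | 3 | 4 | 6 | 10 |
|---|---|---|---|---|---|
| Coverage, $p=2$ | 0.95 | 0.91 | 0.85 | 0.72 | 0.43 |
| Coverage, $p\in\{1,\infty\}$ | 0.95 | 0.85 | 0.72 | 0.43 | 0.08 |
| Critical value, $p=2$ | 1.96 | 2.23 | 2.45 | 2.80 | 3.33 |
| Critical value, $p\in\{1,\infty\}$ | 1.96 | 2.45 | 2.80 | 3.33 | 4.11 |

**Table 1.** Worst-case conditional coverage of the interval of Mikhaeil and Harshaw (2025), and worst-case conditional 95th percentile of the absolute standardized error.

To see where the degrees of freedom come from, let $k=T_{\rm pre}-1$ and place the true violations on the boundary of the acceptance region. Suppose that this region is long and thin in standardized coordinates. Passing then reweights an error of size $s$ along the long axis by the volume of the cross-section at depth $s$.

At a corner of a cube, this volume is proportional to $s^{k-1}$, which produces a chi distribution with $k$ degrees of freedom. The tip of an ellipsoid resembles a paraboloid, whose cross-sections have volume proportional to $s^{(k-1)/2}$. This produces $(k+1)/2$ degrees of freedom. Our main task is to show that no other position or shape of the ellipsoid is worse.

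### 1.2 Related Work

Roth (2022) documents bias and undercoverage after conventional tests of pre-trends. De Chaisemartin and D'Haultfœuille (2026) show that inference after passing a test remains valid under an exact null, and they also study local departures from that null. They use the Gaussian correlation inequality (Royen, 2014), whose special case for slabs is due to Khatri (1967) and Šidák (1967). Szarek and Werner (1999), Nakamura and Tsuji (2025) and Courtade (2026) replace symmetry in such inequalities by conditions on barycenters. These conditions generally fail under a composite null, and we determine how much can then be lost.

The closest work to ours is the revision by Mikhaeil and Harshaw (2026). It bases the test on an upper confidence bound, in the spirit of equivalence testing (Dette and Schumann, 2024), and obtains uniform conditional coverage by adjusting for the probability of passing. Our results cover tests with such a margin. An adjustment that uses only the probability of passing grows without bound as passing becomes rare. We show that, at a given distance from the acceptance region, the true distortion stays bounded, and we identify its supremum. When passing is likely, an adjustment of their kind may give the shorter interval.

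Selective inference offers exact conditional intervals based on truncated normal laws (Lee et al., 2016; Roth, 2018; Hoshino and Nakano, 2026). These allow arbitrary means but can have infinite expected length (Kivaranovic and Leeb, 2021). We use the fact that coverage is required only when the severity is acceptable.

Some of our ingredients are standard. The bound with $k$ degrees of freedom is an elementary conditional analogue of the bound of Scheffé (1953); see also Berk et al. (2013). Our reduction to a single linear statistic is the intersection–union principle (Berger, 1982), which Rambachan and Roth (2023) also use. Switching critical values according to estimated slack follows Andrews and Soares (2010).

## 2 Preliminaries

### 2.1 Estimands and Severity Measures

We work in the setting of Mikhaeil and Harshaw (2025), with $T_{\rm pre}\ge2$ and $k=T_{\rm pre}-1$. Let $R\in\mathbb R^k$ collect the iterative pre-treatment violations, which are the period-to-period changes in the mean gap between the treated and control groups. Let $\tau_{\rm ATT}$ be the average post-treatment effect on the treated, and let $\tau_{\rm DD}$ be the corresponding DID estimand.

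A *severity measure* is any norm $\|\cdot\|$ on $\mathbb R^k$. The leading examples are the $p$-norms $\|x\|=(k^{-1}\sum_j|x_j|^p)^{1/p}$. We call a norm *ellipsoidal* if its unit ball is an ellipsoid, as for $p=2$, and *polyhedral* if its unit ball is a polytope, as for $p\in\{1,\infty\}$. We write $\|\cdot\|_*$ for the dual norm and $|\cdot|$ for the Euclidean norm.

**Assumption 1 (Conditional Extrapolation).** For a known $\kappa>0$, if $\|R\|\le M$, then $|\tau_{\rm DD}-\tau_{\rm ATT}|\le\kappa\|R\|$.

For $p$-norms, this is the bias bound that Mikhaeil and Harshaw (2025, Proposition 3.1) derive from their assumption on post-treatment severity. They also show that the bound is attained.

### 2.2 Estimators and Preliminary Tests

The analyst has estimators $\widehat\tau_{\rm DD}$ and $\widehat R$ from a sample of size $n$, and a covariance estimator $\widehat\Sigma$.

**Assumption 2 (Normal Approximation).** We have $(U_n,Z_n):=\sqrt n(\widehat\tau_{\rm DD}-\tau_{\rm DD},\widehat R-R)\xrightarrow{d}(U,Z)\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is non-singular, and $\widehat\Sigma\xrightarrow{p}\Sigma$.

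We write $\Omega=\operatorname{Var}(Z)$ and $U=\beta^\top Z+\omega W$, where $\omega>0$ and $W\sim\mathcal N(0,1)$ is independent of $Z$. The preliminary test *passes* if
$$\|\widehat R\|<M-\widehat c/\sqrt n,$$
where the margin $\widehat c\ge0$ converges in probability to a constant $c$. The *plug-in test* of Mikhaeil and Harshaw (2025) has $\widehat c=0$. A test based on an upper confidence bound has $c>0$.

### 2.3 Asymptotic Analysis

The population and the threshold $M$ may depend on $n$, while the number of periods is fixed. We call such a sequence *admissible* if Assumptions 1 and 2 hold, $\|R\|\le M$ for every $n$, and $\liminf\sqrt nM>c$. The last condition prevents the acceptance region from vanishing on the scale of the noise. No gap between $\|R\|$ and $M$ is required.

Every non-singular $\Sigma$ and every pattern of violations can be realized by a Gaussian panel with sample-mean estimators, because $(\widehat\tau_{\rm DD},\widehat R)$ is then a surjective linear function of the estimated gaps. All proofs are in the appendix.

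## 3 The Distortion Caused by Passing the Test

In this section, we determine the worst-case conditional distribution of the estimation error in the Gaussian limit.

### 3.1 A Conditional Gaussian Inequality

For real $\nu\ge1$ and $\delta\ge0$, let $\chi_{\nu,\delta}$ be a random variable with density proportional to
$$(s-\delta)^{\nu-1}e^{-s^2/2},\qquad s>\delta,$$
and let $G_{\nu,\delta}(t)=\Pr(\chi_{\nu,\delta}>t)$. When $\delta=0$, this is the chi distribution with $\nu$ degrees of freedom. By monotone likelihood ratios, $G_{\nu,\delta}\ge G_{1,0}$, and $G_{\nu,\delta}(t)$ is strictly increasing in $\nu$ for $t>\delta$.

**Theorem 3.1.** *Let $X\sim\mathcal N(0,I_k)$. Let $K\subset\mathbb R^k$ be a closed convex set with non-empty interior, at distance at most $\delta$ from the origin. For every unit vector $u$ and every $t>\delta$:*

*(a) $\Pr(|u^\top X|>t\mid X\in K)\le G_{k,\delta}(t)$.*

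*(b) If $K$ is an ellipsoid, then $\Pr(|u^\top X|>t\mid X\in K)\le G_{(k+1)/2,\delta}(t)$.*

The difficulty in part (b) is that parallel slices of an ellipsoid move sideways as they grow, and both changes affect their Gaussian mass. The proof maximizes a supposed violation of the inequality over $u$ and $t$ together. At the maximum, the first-order condition in $u$ cancels the sideways motion. The remaining growth is too slow to satisfy the second-order condition in $t$.

### 3.2 Implications for the Choice of Severity Measure

In the Gaussian limit, the test passes when $\|r+Z\|\le m$, where $r$ plays the role of $\sqrt nR$ and $m$ that of $\sqrt nM-c$. We define the *distortion* of a severity measure as
$$D(t;\delta)=\sup\,\Pr\big(|U|>t\operatorname{sd}(U)\ \big|\ \|r+Z\|\le m\big).$$
The supremum is over all non-singular $\Sigma$, all $m>0$, and all $r$ such that
$$\min_{\|x\|\le m}|\Omega^{-1/2}(x-r)|\le\delta.$$
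For the plug-in test, acceptable severity corresponds to $\delta=0$. With a positive margin, acceptable violations can lie slightly outside the acceptance region, and $\delta$ measures how far.

**Theorem 3.2.** *For every severity measure and all $t>\delta\ge0$,*
$$G_{T_{\rm pre}/2,\,\delta}(t)\ \le\ D(t;\delta)\ \le\ G_{T_{\rm pre}-1,\,\delta}(t).$$
*The first inequality is an equality for ellipsoidal norms, and the second is an equality for polyhedral norms. If $T_{\rm pre}\ge3$, the first inequality is strict for every $p$-norm with $p\ne2$.*

Theorem 3.2 shows that the root mean square violation minimizes the distortion among all norms, simultaneously for every $t$ and $\delta$. The mean absolute violation and the maximum violation both maximize it.

The distortion is unchanged by invertible linear transformations of $R$. It therefore does not matter whether violations are measured between successive periods or against a fixed reference period. The comparison concerns only the effect of conditioning. The choice of norm also enters Assumption 1, which must be defended on substantive grounds.

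## 4 Conditionally Valid Inference without Separation

### 4.1 Coverage of the Existing Confidence Interval

Fix $\alpha\in(0,1)$, and let $z_\alpha$ be the $1-\alpha/2$ standard normal quantile. The interval of Mikhaeil and Harshaw (2025) is
$$\widehat C_\alpha=\widehat\tau_{\rm DD}\pm\Big\{\kappa\|\widehat R\|+\frac{f(\alpha,\widehat\Sigma)}{\sqrt n}\Big\},$$
where $f(\alpha,\Sigma)$ is the $1-\alpha$ quantile of $|U|+\kappa\|Z\|$. By the *conditional coverage* of an interval along a sequence, we mean the limit inferior of the probability that it contains $\tau_{\rm ATT}$, given that the test passes.

**Theorem 4.1.** *Consider the interval $\widehat C_\alpha$ and the plug-in test.*

*(a) The infimum of the conditional coverage over admissible sequences is $1-D(z_\alpha;0)$. It equals $\Pr(\chi^2_{T_{\rm pre}/2}\le z_\alpha^2)$ for $p=2$ and $\Pr(\chi^2_{T_{\rm pre}-1}\le z_\alpha^2)$ for $p\in\{1,\infty\}$.*

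*(b) For polyhedral norms, the infimum is the same when $M$ is held at any fixed positive value.*

*(c) Suppose that the norm is differentiable away from zero, as for $1<p<\infty$. Then the conditional coverage is at least $1-\alpha$ along every admissible sequence with $\sqrt nM\to\infty$.*

Parts (b) and (c) differ because a smooth boundary looks flat when the noise is small relative to $M$, whereas a corner looks the same at every scale.

Large losses require a test that rarely passes, since conditional non-coverage is asymptotically at most $\alpha$ divided by the probability of passing. Our extremal examples also use nearly singular covariance matrices. The next result shows that such matrices are not needed for severe undercoverage.

**Proposition 4.2.** *Suppose that the estimated gaps are independent across periods with a common variance, as in balanced, homoskedastic repeated cross-sections. Fix $p<\infty$ and the number of post-treatment periods. For the plug-in test, the infimum of the conditional coverage of $\widehat C_\alpha$ over admissible sequences with this covariance tends to zero as $T_{\rm pre}\to\infty$.*

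The unfavorable population has a single violation, in the last period before treatment.

### 4.2 Corrected Confidence Intervals

Define
$$\sigma=\max_{\|g\|_*\le1}|\Omega^{1/2}(\beta-\kappa g)|,\qquad \delta=c\max_{\|v\|\le1}|\Omega^{-1/2}v|.$$
Let $\nu=T_{\rm pre}/2$ if the norm is ellipsoidal, and $\nu=T_{\rm pre}-1$ otherwise. Let $q_{\nu,\delta}$ be the $1-\alpha$ quantile of $|\sigma\chi_{\nu,\delta}+\omega W|$, where the two variables are independent. In particular, $q_{1,0}=z_\alpha\sqrt{\sigma^2+\omega^2}$. A hat indicates that $(\widehat\Sigma,\widehat c)$ replaces $(\Sigma,c)$.

For any sequence $\ell_n\to\infty$, we propose the interval
$$\widehat C^{\,*}_\alpha=\widehat\tau_{\rm DD}\pm\Big\{\kappa\|\widehat R\|+\frac{\widehat q}{\sqrt n}\Big\},\qquad
\widehat q=\begin{cases}\widehat q_{1,0}&\text{if }\sqrt n(M-\|\widehat R\|)>\ell_n,\\ \widehat q_{\nu,\delta}&\text{otherwise.}\end{cases}$$

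**Theorem 4.3.**

*(a) The conditional coverage of $\widehat C^{\,*}_\alpha$ is at least $1-\alpha$ along every admissible sequence.*

*(b) For the plug-in test with an ellipsoidal or polyhedral norm, part (a) fails if $\nu$ is replaced by any $\nu'\in[1,\nu)$.*

*(c) For every non-singular $\Sigma$, $q_{1,0}<f(\alpha,\Sigma)$.*

The additional degrees of freedom are used only when the test passes narrowly. When it passes comfortably, the new interval is strictly shorter than $\widehat C_\alpha$. For example, if $\Sigma=I$, $\kappa=1$, $p=2$ and $\alpha=0.05$, then $q_{1,0}\to1.96$ and $f\to2.96$ as $T_{\rm pre}$ grows.

One may avoid the tuning sequence by taking $\ell_n=\infty$. With Gaussian estimators, known $\Sigma$ and a fixed margin, the proof then gives conditional validity at every sample size.

## 5 Conclusion

We have determined how much passing a severity test can distort DID inference. The worst case is a chi distribution with $T_{\rm pre}-1$ degrees of freedom for polyhedral severity measures and $T_{\rm pre}/2$ for ellipsoidal ones, and the latter is optimal among all norms.

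Two questions remain. For $p\notin\{1,2,\infty\}$ and $T_{\rm pre}\ge3$, we have not found the exact distortion. Our proof gives the lower bound $G_{1+(k-1)/p,\delta}$ for $1<p<2$, and it would be interesting to know whether this is sharp. It would also be useful to have explicit bounds that adapt to a given covariance matrix and threshold.

## Appendix A: Proofs of Main Results

Throughout, $d=k-1$, and points of $\mathbb R^k$ are written $x=(s,y)\in\mathbb R\times\mathbb R^d$. The standard normal densities on $\mathbb R$ and $\mathbb R^d$ are $\varphi$ and $\varphi_d$. The symbol $\preceq$ denotes stochastic order.

### A.1 Technical Lemmas

The first lemma controls the growth of the Gaussian mass of an ellipsoid.

**Lemma A.1.** *Let $d\ge1$ and $Q(y)=y^\top Ay/2$, with $A$ positive definite. For $\lambda>0$ and $b\in\mathbb R^d$, define*
$$F(\lambda,b)=\int_{Q(y)\le\lambda}\varphi_d(b+y)\,dy,\qquad N=\partial_\lambda F,\qquad w=A^{-1}\nabla_bF/N.$$
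*Then $N>0$ and $0\le N(\lambda-Q(w))<dF$. If $w=0$, then $N\lambda<dF/2$.*

*Proof.* Rescaling $y$ by $\sqrt\lambda$ shows that $F$ is smooth. Let $\mu$ be the measure $\varphi_d(b+y)\,dS(y)/|Ay|$ on $\{Q=\lambda\}$, where $dS$ is surface measure, or counting measure if $d=1$. By the coarea formula, its total mass is $N$, so $N>0$. For a smooth vector field $\xi$, the divergence theorem gives
$$\int\xi(y)^\top Ay\,d\mu=\int_{Q\le\lambda}\big\{\operatorname{div}\xi(y)-\xi(y)^\top(b+y)\big\}\varphi_d(b+y)\,dy.$$
Constant fields give $\nabla_bF=A\int y\,d\mu$. Thus $w$ is the barycenter of $\mu$, and $Q(w)\le\lambda$ by convexity.

Let $v$ be the barycenter of $\varphi_d(b+y)\,dy$ on $\{Q\le\lambda\}$, so that $Q(v)\le\lambda$. The field $\xi(y)=y-v$ gives
$$N(2\lambda-v^\top Aw)=dF-\int_{Q\le\lambda}|y-v|^2\varphi_d(b+y)\,dy<dF.$$
This proves the claim for $w=0$. The other claim follows from $v^\top Aw\le Q(v)+Q(w)\le\lambda+Q(w)$. ∎

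The second lemma handles the part of the error that is independent of the test.

**Lemma A.2.** *Suppose that $|Y|\preceq\chi_{\nu,\delta}$, $0\le a\le\sigma$ and $\omega>0$. If $W\sim\mathcal N(0,1)$ is independent of $Y$ and $\chi_{\nu,\delta}$, then*
$$|aY+\omega W|\ \preceq\ |\sigma\chi_{\nu,\delta}+\omega W|\ \preceq\ \sqrt{\sigma^2+\omega^2}\,\chi_{\nu,\delta}.$$

*Proof.* The first comparison holds because $\Pr(|x+\omega W|>t)$ is a non-decreasing function of $|x|$.

For the second, give $\chi_{\nu,\delta}$ an independent random sign. This does not change the law of $|\sigma\chi_{\nu,\delta}+\omega W|$. The signed variable and $W$ have joint density $\psi(|x_1|)\varphi(x_1)\varphi(x_2)$, where $\psi$ is non-decreasing. The sets
$$S=\Big\{|\sigma x_1+\omega x_2|>t\sqrt{\sigma^2+\omega^2}\Big\},\qquad S'=\{|x_1|>t\}$$
have equal standard Gaussian measure. Integrating the inequality $\{\psi(|x_1|)-\psi(t)\}(\mathbf 1_{S'}-\mathbf 1_S)\ge0$ against that measure proves the claim. ∎

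The third lemma produces lower bounds. Let $B$ be the unit ball of the norm. We call a closed set $L\subset\{s\ge0\}$ with non-empty interior a *tip* of $B$ if two conditions hold:

- There are invertible affine images $L_j$ of $B$, each containing the origin, with $\mathbf 1_{L_j}\to\mathbf 1_L$ almost everywhere.
- The section volume $V(s)=\operatorname{vol}_d\{y:(s,y)\in L\}$ is bounded by a polynomial in $s$.

When $d=0$, a non-empty section has volume one.

**Lemma A.3.** *For every tip, every $a>0$ and all $t>\delta\ge0$,*
$$\int_t^\infty V(a(s-\delta))\varphi(s)\,ds\ \le\ D(t;\delta)\int_\delta^\infty V(a(s-\delta))\varphi(s)\,ds.\tag{1}$$
*If $V$ has bounded support and $V(s)\le Cs^\theta$ for some $\theta>0$, then $D(t;\delta)\ge G_{1+\theta,\delta}(t)$.*

*Proof.* Let $K=\{x:\|r+\Gamma x\|\le1\}$ be an invertible affine image of $B$ within distance $\delta$ of the origin. Take $Z=\Gamma X$ and $U=X_1+\omega W$, with $X\sim\mathcal N(0,I_k)$, and let $\omega\downarrow0$. This gives $D(t;\delta)\ge\Pr(X_1>t\mid X\in K)$.

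Apply this to the image of $L_j$ under $(s,y)\mapsto(\delta+s/a,\epsilon y)$, which contains $(\delta,0)$. By dominated convergence, the bound also holds for the image of $L$. Conditional on that image, $X_1$ has density proportional to
$$\varphi(s)\int\mathbf 1_L(a(s-\delta),y)\,e^{-\epsilon^2|y|^2/2}\,dy.$$
As $\epsilon\downarrow0$, this increases to $\varphi(s)V(a(s-\delta))$, which proves (1).

For the last claim, let $0<\eta<\theta$. Then $I_\eta=\int_0^\infty V(a)a^{-\eta-1}da$ is positive and finite, and
$$\int_0^\infty V(a(s-\delta))\,a^{-\eta-1}da=I_\eta\,(s-\delta)^\eta.$$
Integrating (1) against $a^{-\eta-1}da$ therefore gives $G_{1+\eta,\delta}(t)\le D(t;\delta)$. Let $\eta\uparrow\theta$. ∎

The last lemma reduces coverage to a Gaussian problem with one linear statistic. It uses two standard facts. First, weak convergence to a non-singular Gaussian law is uniform over convex Borel sets (Ranga Rao, 1962). Second, under such a law, the $\epsilon$-neighborhood of the boundary of a convex set has probability $O(\epsilon)$, uniformly over convex sets (Bhattacharya and Ranga Rao, 1976, Section 3).

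**Lemma A.4.** *Along an admissible sequence, let $r_n=\sqrt nR$, $m_n=\sqrt nM-c$ and $A_n=\{\|r_n+Z\|\le m_n\}$. There are non-random $g_n$ with $\|g_n\|_*\le1$ such that, whenever $\widehat q\xrightarrow{p}q>0$,*
$$\Pr\Big(|\widehat\tau_{\rm DD}-\tau_{\rm ATT}|>\kappa\|\widehat R\|+\widehat q/\sqrt n\ \Big|\ \text{pass}\Big)\le\Pr\big(|U-\kappa g_n^\top Z|>q\mid A_n\big)+o(1).$$

*Proof.* As $g$ ranges over the dual unit ball, $g^\top R$ ranges over $[-\|R\|,\|R\|]$. By Assumption 1, we may choose $g_n$ with $\kappa g_n^\top R=\tau_{\rm DD}-\tau_{\rm ATT}$. Then
$$\widehat\tau_{\rm DD}-\tau_{\rm ATT}=\kappa g_n^\top\widehat R+(U_n-\kappa g_n^\top Z_n)/\sqrt n.$$
Since $|g_n^\top\widehat R|\le\|\widehat R\|$, the event on the left of the claim implies $|U_n-\kappa g_n^\top Z_n|>\widehat q$.

Fix $0<\eta<\liminf m_n$. Move $r_n$ toward the origin by $\min(c+\eta,\|r_n\|)$ in norm. Because $\|r_n\|\le m_n+c$, the resulting point has norm at most $m_n-\eta$ for large $n$. Thus $\{x:\|r_n+x\|\le m_n\}$ contains a ball of radius $\eta$ whose center has norm at most $c+\eta$. It follows that $\liminf\Pr(A_n)>0$.

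With probability tending to one, the event $\{\text{pass},\ |U_n-\kappa g_n^\top Z_n|\le\widehat q\}$ lies between the two events
$$\big\{\|r_n+Z_n\|\le m_n\pm\epsilon,\ |U_n-\kappa g_n^\top Z_n|\le q\pm\epsilon\big\},$$
both of which are defined by convex sets. Let $n\to\infty$ and then $\epsilon\downarrow0$. By the two facts above, its probability is $\Pr(A_n,\ |U-\kappa g_n^\top Z|\le q)+o(1)$. In the same way, $\Pr(\text{pass})=\Pr(A_n)+o(1)$. Dividing completes the proof. ∎

### A.2 The Conditional Gaussian Inequality (Theorem 3.1)

*Proof of (a).* Let $x_0$ be the point of $K$ nearest to the origin. Use polar coordinates $x=x_0+re$ with $|e|=1$. In direction $e$, the set $K$ is given by $r\le r_K(e)$, and $r_K(e)>0$ implies $e^\top x_0\ge0$.

For such a direction, $\rho=|x_0+re|$ is convex and strictly increasing in $r$. Its inverse $r(\rho)$ is therefore concave and non-negative on $[|x_0|,\infty)$. Given $X\in K$ and the direction $e$, the density of $|X|$ is proportional to
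$$r(\rho)^{k-1}\,r'(\rho)\,\mathbf 1\{r(\rho)\le r_K(e)\}\,e^{-\rho^2/2}.$$
On $(\delta,\infty)$, the functions $r(\rho)/(\rho-\delta)$ and $r'(\rho)$ are non-increasing, as is the indicator. Hence the ratio of this density to that of $\chi_{k,\delta}$ is non-increasing there. Any remaining mass lies below $\delta$. It follows that $|X|\preceq\chi_{k,\delta}$ conditionally, and $|u^\top X|\le|X|$. ∎

*Proof of (b).* The case $k=1$ is part (a), so let $d\ge1$. Write $G=G_{1+d/2,\delta}$, and for $|u|=1$ and $t\ge\delta$ define
$$\Lambda(u,t)=\Pr(X\in K,\ |u^\top X|>t)-\Pr(X\in K)\,G(t).$$
This function is continuous. It is non-positive at $t=\delta$ and, because $K$ is bounded, for all large $t$. If the claim is false, $\Lambda$ therefore attains a positive maximum at some $(u,t)$ with $t>\delta$.

*Step 1: Slices.* Rotate so that $u$ is the first coordinate vector. Completing the square in $y$ gives
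$$K=\{(s,y):Q(y-b(s))\le\lambda(s)\},$$
where $Q$ is as in Lemma A.1, $b$ is affine, and $\lambda$ is a concave quadratic. Let $I$ be the open interval $\{\lambda>0\}$. By the distance condition, there is an $s_0\in[-\delta,\delta]$ with $\lambda(s_0)\ge0$.

For $s\in I$, the slice of $K$ at $s$ has Gaussian mass $h(s)=F(\lambda(s),b(s))$. Its first moment is
$$J(s)=\int\mathbf 1_K(s,y)\,y\,\varphi_d(y)\,dy=-\nabla_bF=-N(s)Aw(s).$$
By the chain rule,
$$h'(s)=N(s)\lambda'(s)-J(s)^\top b',\tag{2}$$
where $b'$ does not depend on $s$.

Since $|s_0|<t$, the cap $K\cap\{s>t\}$ has positive mass exactly when $t\in I$. Likewise, $K\cap\{s<-t\}$ has positive mass exactly when $-t\in I$. At least one cap has positive mass, so after a reflection we may assume that $t\in I$.

If $-t\in I$, put $H(s)=h(s)+h(-s)$ for $s$ near $t$. If $-t\notin I$, put $H(s)=h(s)$, and replace $|u^\top X|>t$ by $u^\top X>t$ in the definition of $\Lambda$. The new function is nowhere larger than the old one and agrees with it at $(u,t)$, so this point is still a maximizer.

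*Step 2: Optimality conditions.* In both cases, for $s$ near $t$ and a constant $C>0$,
$$\partial_s\Lambda(u,s)=\varphi(s)\big\{C(s-\delta)^{d/2}-H(s)\big\}.$$
At $s=t$, the expression in braces vanishes and has non-positive derivative. Therefore
$$H'(t)\ \ge\ \frac{d\,H(t)}{2(t-\delta)}.\tag{3}$$

Next, replace $u$ by $(1,\epsilon\zeta)/\sqrt{1+\epsilon^2}$ for a unit vector $\zeta\in\mathbb R^d$. The two caps are now cut off at $s=\pm t\sqrt{1+\epsilon^2}-\epsilon\zeta^\top y$. Integrating first in $s$ and using dominated convergence, the mass of the upper cap has derivative $\varphi(t)\zeta^\top J(t)$ at $\epsilon=0$. If $-t\in I$, the mass of the lower cap has derivative $-\varphi(t)\zeta^\top J(-t)$. Since $\zeta$ is arbitrary,
$$J(t)=0\ \text{ if }-t\notin I,\qquad J(t)=J(-t)\ \text{ if }-t\in I.\tag{4}$$

*Step 3: One cap.* Suppose that $-t\notin I$. By (4), $w(t)=0$. Concavity gives
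$$\lambda'(t)\le\frac{\lambda(t)-\lambda(s_0)}{t-s_0}\le\frac{\lambda(t)}{t-\delta}.$$
By (2) and Lemma A.1,
$$H'(t)\le\frac{N(t)\lambda(t)}{t-\delta}<\frac{d\,H(t)}{2(t-\delta)},$$
which contradicts (3).

*Step 4: Two caps.* Suppose that $-t\in I$, and use subscripts $\pm$ for values at $\pm t$. By (4), the terms of (2) involving $b'$ cancel in $H'(t)=h'(t)-h'(-t)$. Concavity gives $\lambda'(t)\le(\lambda_+-\lambda_-)/(2t)\le\lambda'(-t)$, so
$$2tH'(t)=2t\{N_+\lambda'(t)-N_-\lambda'(-t)\}\le(N_+-N_-)(\lambda_+-\lambda_-).$$
Also by (4), $N_+w_+$ and $N_-w_-$ equal a common vector $j$. Hence $Q(w_\pm)=Q(j)/N_\pm^2$, and
$$(N_+-N_-)\{Q(w_+)-Q(w_-)\}\le0.$$
Put $\Delta_\pm=\lambda_\pm-Q(w_\pm)$. By Lemma A.1, $0\le N_\pm\Delta_\pm<d\,h(\pm t)$. Thus
$$2tH'(t)\le(N_+-N_-)(\Delta_+-\Delta_-)\le N_+\Delta_++N_-\Delta_-<d\,H(t).$$
Since $t\ge t-\delta>0$, this again contradicts (3). ∎

### A.3 The Distortion of a Severity Measure (Theorem 3.2)

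*Upper bounds.* Put $X=\Omega^{-1/2}Z$. The conditioning event is $\{X\in K\}$, where $K=\{x:\|r+\Omega^{1/2}x\|\le m\}$ is convex and within distance $\delta$ of the origin. This set is an ellipsoid if the norm is ellipsoidal. We have $U=a\,u^\top X+\omega W$ for a unit vector $u$ and some $a\ge0$ with $a^2+\omega^2=\operatorname{Var}(U)$, and $W$ is independent of $X$. Theorem 3.1 and Lemma A.2 give $D\le G_{k,\delta}$ in general, and $D\le G_{(k+1)/2,\delta}$ for ellipsoidal norms.

*Polyhedral norms.* Translate a vertex of $B$ to the origin, and rotate so that the rest of $B$ lies in $\{s>0\}$. The dilations of this set increase to a cone with bounded sections. The cone is a tip with $V(s)=Cs^d$, so (1) gives $D\ge G_{k,\delta}$. This also settles $k=1$, and from now on $d\ge1$.

*Arbitrary norms.* Choose a point of $B$ with the largest Euclidean length, say $\rho$. A rigid motion takes this point to the origin and takes $B$ into
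$$\{(s-\rho)^2+|y|^2\le\rho^2\}\subset\{|y|^2\le2\rho s\}.$$
The image of $B$ is a bounded tip with $V(s)\le Cs^{d/2}$. Lemma A.3 gives $D\ge G_{1+d/2,\delta}=G_{T_{\rm pre}/2,\delta}$.

*Strictness for $1<p<2$.* The set $\{|s-1|^p+\sum_i|y_i|^p\le1\}$ is a bounded tip. Since $1-|s-1|^p\le ps$, it has $V(s)\le Cs^{d/p}$. Hence $D(t;\delta)\ge G_{1+d/p,\delta}(t)>G_{1+d/2,\delta}(t)$.

*Strictness for $2<p<\infty$.* Let $\psi(y)=|1+y|^p-1-py$. For small $\epsilon>0$, consider the invertible affine map $(s,y)\mapsto(x_0,\dots,x_d)$ given by
$$x_0=(1-d\epsilon^p)^{1/p}-\epsilon^p\Big(\frac sp+\sum_{i=1}^dy_i\Big),\qquad x_i=\epsilon(1+y_i).$$
It sends the origin to a point with $\sum_i|x_i|^p=1$. As $\epsilon\downarrow0$,
$$\epsilon^{-p}\Big(\sum_{i=0}^d|x_i|^p-1\Big)\longrightarrow\sum_{i=1}^d\psi(y_i)-s.$$
Moreover, $\psi(y)/y^2$ is bounded below by a positive constant. Thus $L=\{\sum_i\psi(y_i)\le s\}$ is a tip, and $V(s)/s^{d/2}$ is bounded.

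Near zero,
$$\psi(y)=\binom p2y^2\Big\{1+\frac{p-2}3y+\frac{(p-2)(p-3)}{12}y^2+\cdots\Big\}.$$
Define the analytic coordinate $\eta$, with the same sign as $y$, by $\psi(y)=\binom p2\eta^2$. Inverting the series gives
$$y=\eta-\frac{p-2}6\eta^2+\frac{(p-2)(2p-1)}{72}\eta^3+\cdots.$$
For small $s$, $V(s)$ is the integral of $\prod_iy'(\eta_i)$ over the ball $\binom p2|\eta|^2\le s$. Monomials that are odd in some coordinate integrate to zero, and the cubic coefficient above is positive. Therefore
$$V(s)=Cs^{d/2}\{1+C's+O(s^2)\}\qquad\text{with }C,C'>0.$$
The remainder bound holds for all $s>0$, because $V(s)/s^{d/2}$ is bounded. Writing $\chi=\chi_{1+d/2,\delta}$, inequality (1) gives, as $a\downarrow0$,
$$D(t;\delta)\ge G_{1+d/2,\delta}(t)+aC'\operatorname{Cov}\big(\chi,\mathbf 1\{\chi>t\}\big)+O(a^2).$$
The covariance is positive, so a small $a$ gives strict inequality.

Finally, for $p\in\{1,\infty\}$, strictness follows from $k>(k+1)/2$. ∎

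### A.4 Coverage of the Existing Interval (Theorem 4.1)

The distribution function of $|U|+\kappa\|Z\|$ is continuous and strictly increasing on $[0,\infty)$. Hence $f$ is continuous in $\Sigma$, and $f(\alpha,\widehat\Sigma)\xrightarrow{p}f(\alpha,\Sigma)$. For $\|g\|_*\le1$, we have $|U-\kappa g^\top Z|\le|U|+\kappa\|Z\|$, and therefore
$$f(\alpha,\Sigma)\ge z_\alpha\operatorname{sd}(U-\kappa g^\top Z).\tag{5}$$

*Proof of (a).* The vector $(U-\kappa g_n^\top Z,Z)$ is non-singular Gaussian, and $\|r_n\|\le m_n$. By Lemma A.4, (5) and the definition of $D$, the conditional coverage is at least $1-D(z_\alpha;0)$.

Conversely, take any non-singular centered Gaussian $(U,Z)$, any $m>0$ and any $r$ with $\|r\|\le m$. Consider a sequence with limiting errors $(U,\epsilon Z)$ and
$$R=\epsilon r/\sqrt n,\qquad M=\epsilon m/\sqrt n,\qquad\tau_{\rm ATT}=\tau_{\rm DD}.\tag{6}$$
It is admissible. Its critical value $f_\epsilon$ tends to $z_\alpha\operatorname{sd}(U)$ as $\epsilon\downarrow0$. On passing, $\sqrt n\|\widehat R\|<\epsilon m$, so the limiting conditional non-coverage is at least
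$$\Pr\big(|U|>\kappa\epsilon m+f_\epsilon\ \big|\ \|r+Z\|\le m\big).$$
Let $\epsilon\downarrow0$ and take the supremum to obtain $D(z_\alpha;0)$. The explicit values follow from Theorem 3.2. ∎

*Proof of (b).* Let $R$ be a vertex of $MB$, and let $\tau_{\rm DD}-\tau_{\rm ATT}=\kappa M$. On passing, $\kappa\|\widehat R\|<\kappa M$, so the interval misses whenever $U_n>f(\alpha,\widehat\Sigma)$. On each bounded set, $\sqrt n(MB-R)$ eventually coincides with the tangent cone $L$ at $R$. The limiting conditional non-coverage is thus at least $\Pr(U>f\mid Z\in L)$.

Replacing $Z$ by $\epsilon Z$ preserves the conditioning event and sends $f$ to $z_\alpha\operatorname{sd}(U)$. The construction in Lemma A.3, applied to $L$ with $\delta=0$, uses only linear images of $L$. It makes $\Pr(U>z_\alpha\operatorname{sd}(U)\mid Z\in L)$ arbitrarily close to $G_{k,0}(z_\alpha)$. Part (a) gives the matching bound. ∎

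*Proof of (c).* It suffices to consider subsequences along which $m_n-\|r_n\|\to h\in[0,\infty]$ and $g_n\to g$. If $h=\infty$, then $\Pr(A_n)\to1$, and Lemma A.4 and (5) give the claim.

If $h<\infty$, then $\|r_n\|\to\infty$, and we may assume that $r_n/\|r_n\|$ converges. Let $g_0\ne0$ be the gradient of the norm at the limit. The gradient of a differentiable norm is continuous and homogeneous of degree zero, so $\|r_n+x\|-\|r_n\|\to g_0^\top x$ for every $x$. Hence $\mathbf 1_{A_n}\to\mathbf 1\{g_0^\top Z\le h\}$ almost surely.

The limiting event restricts a single normal variable to a half-line containing its mean. Write $U-\kappa g^\top Z$ as a multiple of this variable plus independent normal noise. Theorem 3.1(a) in dimension one, Lemma A.2 and (5) give $\Pr(|U-\kappa g^\top Z|>f\mid g_0^\top Z\le h)\le\alpha$. Lemma A.4 completes the proof. ∎

### A.5 Repeated Cross-Sections (Proposition 4.2)

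We use two classical results. The Khatri–Šidák inequality states that, under a centered Gaussian law, $\Pr(K\cap S)\ge\Pr(K)\Pr(S)$ for every origin-symmetric convex set $K$ and origin-symmetric slab $S$. By Prékopa (1973), a convex function of a Gaussian vector has a log-concave distribution function.

*Proof.* After rescaling, the limiting errors $\varepsilon_t$ of the gaps are independent standard normals. We have $Z_j=\varepsilon_{j+1}-\varepsilon_j$ and $U=\bar\varepsilon_{\rm post}-\varepsilon_{k+1}$. Put $\ell(x)=\sum_jjx_j/(k+1)$. Then $\ell(Z)=\varepsilon_{k+1}-\bar\varepsilon_{\rm pre}$ and $U=\xi-\ell(Z)$, where $\xi=\bar\varepsilon_{\rm post}-\bar\varepsilon_{\rm pre}$ is independent of $Z$ and has variance at most two.

Fix $a>0$, and let $P_k$ be the law of $Z$ given $\sum_j|Z_j|^p\le a^p$. We first show that $\ell(Z)\to0$ in $P_k$-probability.

For an index $j$, let $H(v)=\Pr(\sum_{i\ne j}|Z_i|^p\le v)$. For $0<2\eta<a^p$, the Khatri–Šidák inequality gives
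$$P_k(|Z_j|^p>2\eta)\le\frac{H(a^p-2\eta)}{H(a^p-\eta)\Pr(|Z_1|^p\le\eta)}.$$
Markov's inequality gives $H(Ck)\ge1/2$ for a constant $C$. The odd-indexed $Z_i$ are independent, so for every $\theta>0$,
$$H(a^p)\le e^{\theta a^p}\big(\mathrm E\,e^{-\theta|Z_1|^p}\big)^{k/2-1}.$$
Hence $k^{-1}\log H(a^p)\to-\infty$. By log-concavity, uniformly in $j$,
$$\frac{\log H(a^p-\eta)-\log H(a^p-2\eta)}\eta\ \ge\ \frac{\log H(Ck)-\log H(a^p)}{Ck-a^p}\longrightarrow\infty.$$
Thus each $Z_j$ tends to zero in $P_k$-probability, uniformly in $j$.

Let $\bar\varepsilon_J$ be the average of the last $J$ pre-treatment errors, and write
$$\ell(Z)=(\varepsilon_{k+1}-\bar\varepsilon_J)+(\bar\varepsilon_J-\bar\varepsilon_{\rm pre}).$$
For fixed $J$, the first term is a fixed combination of $J-1$ coordinates of $Z$, so it tends to zero. The second is a linear function of $Z$ with variance at most $1/J$. By the Khatri–Šidák inequality, conditioning makes its absolute value stochastically smaller. Letting $J\to\infty$ shows that $\ell(Z)\to0$. The same inequality bounds $e^{a\ell(Z)}$ in $L^2(P_k)$, so $e^{a\ell(Z)}\to1$ in $L^1(P_k)$.

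Now take $r=(0,\dots,0,a)$, $R=r/\sqrt n$, $M=\|R\|$ and $\tau_{\rm ATT}=\tau_{\rm DD}$. The matrix $\Omega$ is tridiagonal with entries $2$ and $-1$, so $r^\top\Omega^{-1}x=a\ell(x)$. Given that the test passes, $Y=r+Z$ therefore has density proportional to $e^{a\ell}$ with respect to $P_k$. Hence $\ell(Y)\to0$ in conditional probability, and
$$U=\xi+\frac{ak}{k+1}-\ell(Y)=\xi+a+o_p(1).$$
The scaled half-width of the interval is at most $\kappa ak^{-1/p}+f$. Since $\mathrm E\|Z\|\le(\mathrm E|Z_1|^p)^{1/p}$, Markov's inequality bounds $f$ by a constant that depends on neither $k$ nor $a$. Letting $k\to\infty$ and then $a\to\infty$ sends the conditional coverage to zero. ∎

### A.6 The Corrected Interval (Theorem 4.3)

*Proof of (a).* The law of $|\sigma\chi_{\nu,\delta}+\omega W|$ has a positive density on $(0,\infty)$ and depends continuously on $(\Sigma,c)$, so the estimated quantiles are consistent. Lemma A.2 gives $\widehat q\ge\widehat q_{1,0}$. We also have
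$$U-\kappa g_n^\top Z=(\beta-\kappa g_n)^\top Z+\omega W,$$
where the first term has standard deviation at most $\sigma$.

Consider a subsequence along which $\sqrt n(M-\|R\|)\to h\in[0,\infty]$. If $h=\infty$, then $\Pr(A_n)\to1$, and Lemma A.4 applied to $\widehat q_{1,0}$ proves the claim.

If $h<\infty$, then $\sqrt n(M-\|\widehat R\|)=O_p(1)$, so $\widehat q\xrightarrow{p}q_{\nu,\delta}$. Since $\|r_n\|\le m_n+c$, for large $n$ some $x$ satisfies $\|x\|\le m_n$ and $\|x-r_n\|\le c$. This gives $|\Omega^{-1/2}(x-r_n)|\le\delta$. Theorem 3.1 and Lemma A.2 now yield
$$\Pr\big(|U-\kappa g_n^\top Z|>q_{\nu,\delta}\mid A_n\big)\le\Pr\big(|\sigma\chi_{\nu,\delta}+\omega W|>q_{\nu,\delta}\big)=\alpha.$$
Lemma A.4 completes the proof. ∎

*Proof of (b).* Define $t'$ by $G_{\nu',0}(t')=\alpha$. By Lemma A.2, $q_{1,0}\le q_{\nu',0}\le t'\sqrt{\sigma^2+\omega^2}$. For the sequences (6), as $\epsilon\downarrow0$,
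$$\sigma^2+\omega^2=\max_{\|g\|_*\le1}\operatorname{Var}(U-\kappa\epsilon g^\top Z)\longrightarrow\operatorname{Var}(U).$$
As in the proof of Theorem 4.1(a), the supremum of the conditional non-coverage is then at least $D(t';0)$. By Theorem 3.2, this equals $G_{\nu,0}(t')>\alpha$. ∎

*Proof of (c).* Let $g$ attain the maximum that defines $\sigma$. The event $|U-\kappa g^\top Z|\le q_{1,0}$ is a slab in $\mathbb R^{k+1}$ with probability $1-\alpha$. The event $|U|+\kappa\|Z\|\le q_{1,0}$ is a bounded subset of this slab, so its probability is strictly smaller. Hence $f(\alpha,\Sigma)>q_{1,0}$. ∎
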